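\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear,round]{natbib}

\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\vwh}{\hat{\bm{w}}}
\newcommand{\vyh}{\hat{\bm{y}}}
\newcommand{\veps}{\bm{\epsilon}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\lorb}{\bar{\ell}_{orbit}}
\newcommand{\lpro}{\bar{\ell}_{probit}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}

\begin{document}

\title{Consistency in Structured Prediction using Orbit Loss:\\ A Correction and a Short Proof}
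\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the consistency theorem of Karmon and Keshet for the orbit loss. The theorem cannot be proved as printed, because it is false: the only possible minimizer of its training objective is the zero vector. What is missing is a margin condition, which the original argument uses but the objective does not enforce. We prove the original conclusion, with the original scaling and range of regularization parameters, in two corrected forms. The first keeps the objective and covers approximate minimizers that meet the margin condition on most of the sample. The second builds the condition into the loss, and needs an assumption on ties that is necessary for finite label sets. The proof is short and uses no PAC-Bayesian theorem. It allows infinite-dimensional features, and it extends from the randomized decoder to the deterministic one.
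\end{abstract}

\section{Introduction}

A structured predictor is judged by a task-specific cost, but it is usually trained on a surrogate for that cost. A basic requirement of a surrogate is consistency: with more and more data, the expected cost of the trained decoder should tend to the best value available to linear decoders on the same features.

\citet{McAllesterKe11} established this property for the structured probit and ramp losses, in finite and infinite dimension, by way of PAC-Bayesian generalization bounds. \citet{KarmonKe15} then proposed the orbit loss, whose update needs a single inference, and stated its consistency as their Theorem~5. Their argument imports a PAC-Bayesian bound for the probit loss, compares the two losses under a margin condition, deduces a bound for the orbit loss, tunes its three parameters, and finally sends the norm of a reference vector to infinity. We know of no later proof or correction.

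We set out to simplify that proof, and found that the statement fails already with one feature and two labels (Theorem~\ref{thm:collapse}). We therefore do not prove the printed theorem. We prove a corrected one with the same conclusion (Theorem~\ref{thm:consistency}). The counterexample and the proof come from the same observation: the orbit loss is at least half the cost, and for short weight vectors it is nearly equal to half the cost. The reference vector should thus be shrunk, and then the two factors of one half cancel. Beyond basic integration, the proof needs only Hoeffding's inequality, the strong law of large numbers, and the density of a shifted Gaussian.

Several ingredients are borrowed. The overall plan, which is to compare with a fixed vector and to bound the probit risk from below by the optimal risk, follows \citet{McAllesterKe11}. Controlling a Gaussian perturbation by a margin, and charging full cost where the margin is small, is standard \citep{LangfordSh02,McAllester03}. In Lemma~\ref{lem:generalization}, the exchange of the sample with a random hypothesis goes back to \citet{McAllester98}. Changing measure by H\"older's inequality, in place of relative entropy, appears in \citet{BeginGeLaRo16} and \citet{EspositoGaIs21}; the Cauchy--Schwarz form used here is Lemma~3 of \citet{GuanFaZh25}. Corollary~\ref{cor:deterministic} uses the disagreement of two random predictors, as in \citet{LacasseEtAl06}.

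Section~\ref{sec:settings} fixes the notation. Section~\ref{sec:orbit} gives the counterexample and the correction, and Section~\ref{sec:analysis} proves consistency. Section~\ref{sec:examples} examines the assumptions on examples, and Section~\ref{sec:discussion} lists what remains open.

\section{Formal Settings}\label{sec:settings}

Let $(\vx_1,\vy_1),(\vx_2,\vy_2),\ldots$ be independent draws from a distribution $\rho$. Each input $\vx$ has a set $\Yc(\vx)$ of candidate labels, which contains its target. Weights $\vw$ and features $\vphi(\vx,\vy)$ lie in the space $\Hc$ of square-summable vectors with $d\le\infty$ coordinates. If $d<\infty$, the candidate sets may be infinite. If $d=\infty$, each is finite, with no common bound on their sizes; Section~\ref{sec:infinite} shows that some restriction is needed in this case.

The decoder $\vyh_{\vw}=\vyh_{\vw}(\vx)$ maximizes $\vw\cdot\vphi(\vx,\vy)$ over $\Yc(\vx)$. We assume that the maximum is attained and that all functions below are measurable. Ties are resolved by a fixed rule that depends only on $\vx$ and the set of maximizers, so $\vyh_{\alpha\vw}=\vyh_{\vw}$ for $\alpha>0$. As in the analysis of \citet{KarmonKe15}, the cost $\ell$ takes values in $[0,1]$ and $\ell(\vy,\vy)=0$. Distinct candidates have distinct features, so that we can define
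\[
\delta\vphi(\vy,\vy')=\frac{\vphi(\vx,\vy)-\vphi(\vx,\vy')}{\|\vphi(\vx,\vy)-\vphi(\vx,\vy')\|}\quad(\vy\ne\vy'),\qquad \delta\vphi(\vy,\vy)=\vzero .
\]

Let $\veps\in\R^d$ have independent standard normal coordinates, independent of the data. The probit loss is $\lpro(\vv,\vx,\vy)=\E_{\veps}[\ell(\vy,\vyh_{\vv+\veps})]$. We write
\[
R(\vw)=\E_\rho[\ell(\vy,\vyh_{\vw})],\qquad R^*=\inf_{\vw\in\Hc}R(\vw),\qquad Q(\vv)=\E_\rho[\lpro(\vv,\vx,\vy)],
\]
and $R_m$, $Q_m$ for the corresponding averages over the first $m$ examples. When $d=\infty$, a perturbed score is an almost surely convergent series, and we give it the value $0$ where it diverges.

We record two facts about the noise. The first is the Gaussian shift formula, known for $d=\infty$ as the Cameron--Martin formula \citep{Bogachev98}. For $\vv\in\Hc$ and bounded measurable $g$,
\begin{equation}\label{eq:shift}
\E[g(\vv+\veps)]=\E[g(\veps)Z_{\vv}],\qquad Z_{\vv}=e^{\vv\cdot\veps-\|\vv\|^2/2},\qquad \E[Z_{\vv}^2]=e^{\|\vv\|^2}.
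\end{equation}
The second is
\begin{equation}\label{eq:lower}
Q(\vv)\ge R^*\qquad\text{for all }\vv\in\Hc .
\end{equation}
For $d<\infty$ this holds because $Q(\vv)=\E[R(\vv+\veps)]$. For $d=\infty$, form $\veps^{(n)}$ by multiplying each coordinate $j>n$ of $\veps$ by $2^{-j}$, so that $\veps^{(n)}\in\Hc$ almost surely. For fixed $\vx$, the finitely many scores of $\vv+\veps^{(n)}$ converge almost surely to those of $\vv+\veps$, which are almost surely distinct. The two predictions therefore agree for large $n$, and bounded convergence gives $Q(\vv)=\lim_n\E[R(\vv+\veps^{(n)})]\ge R^*$.

\section{Orbit Loss}\label{sec:orbit}

In terms of the standard normal distribution function $\Phi$, the orbit loss and its training objective are
\begin{align*}
\lorb(\vw,\vx,\vy)&=\Phi\big(\vw\cdot\delta\vphi(\vyh_{\vw},\vy)\big)\,\ell(\vy,\vyh_{\vw}),\\
J_m(\vw)&=\frac1m\sum_{i=1}^m\lorb(\vw,\vx_i,\vy_i)+\frac{\lambda_m}{2m}\|\vw\|^2 ,
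\end{align*}
where $\lambda_m>0$ and $m\ge2$. The statement under study is the following.

\begin{claim}[Theorem~5 of \citealp{KarmonKe15}]
Let $\vwh_m$ minimize $J_m$. If $\lambda_m/\ln^2m\to\infty$ and $\lambda_m/(m\ln m)\to0$, then $Q((\ln m)\vwh_m)\to R^*$ almost surely.
\end{claim}

The predicted label has the top score, so $0\le\vw\cdot\delta\vphi(\vyh_{\vw},\vy)\le\|\vw\|$. Hence
\begin{equation}\label{eq:sandwich}
\tfrac12\,\ell(\vy,\vyh_{\vw})\;\le\;\lorb(\vw,\vx,\vy)\;\le\;\Phi(\|\vw\|)\,\ell(\vy,\vyh_{\vw}).
\end{equation}

\begin{theorem}[Collapse of the orbit objective]\label{thm:collapse}
For every sample and every $\vw$,
\begin{equation}\label{eq:collapse}
\inf J_m\;\le\;\tfrac12R_m(\vw)\;\le\;J_m(\vw)-\frac{\lambda_m}{2m}\|\vw\|^2 .
\end{equation}
Thus no nonzero vector minimizes $J_m$. Moreover, there is a problem with $d=1$ and two labels in which $J_m$ has a unique minimizer $\vwh_m$ for every $m$, and $Q((\ln m)\vwh_m)=\frac12$ while $R^*=0$. In particular, the Claim is false.
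\end{theorem}

\begin{proof}
By \eqref{eq:sandwich}, $J_m(\alpha\vw)\to\frac12R_m(\vw)$ as $\alpha\downarrow0$, which gives the first inequality. The second is the lower bound in \eqref{eq:sandwich}.

For the example take a single input, labels $y=\pm1$, the feature $\phi(x,y)=y$, and the 0-1 cost. Let the target always be the label $y_0$ that the decoder returns at $w=0$. Then $R^*=0$ and $J_m(0)=0$, so $0$ is the unique minimizer. The perturbed decoder returns the sign of $\epsilon$, so $Q(0)=\frac12$.
\end{proof}

The failure does not depend on tie-breaking or on exact minimization. In any problem, if $J_m(\vw_m)\le\inf J_m+1/m$, then \eqref{eq:collapse} gives $\|(\ln m)\vw_m\|^2\le2\ln^2m/\lambda_m\to0$. By \eqref{eq:shift},
\[
|Q(\vv)-Q(\vzero)|\le\E|Z_{\vv}-1|\le\big(e^{\|\vv\|^2}-1\big)^{1/2}.
\]
So $Q((\ln m)\vw_m)$ tends to $Q(\vzero)$, the risk of a decoder whose weights are pure noise.

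To see what is missing, define the margin of the prediction and a threshold for it:
\[
\mu(\vw,\vx)=\inf_{\vy'\ne\vyh_{\vw}}\vw\cdot\delta\vphi(\vyh_{\vw},\vy'),\qquad
\eta_m=\frac{\sqrt{2\ln(m\ln m)}}{\ln m}.
\]
Karmon and Keshet derive the Claim from their Theorem~3 at noise level $\sigma=1/\ln m$. At that level, their Theorem~3 assumes exactly that $\mu\ge\eta_m$. But $\mu(\vzero,\vx)=0$ whenever $\vx$ has two or more candidates, so adding this hypothesis for exact minimizers would make the Claim vacuous.

There are two natural corrections. One is to assume the margin condition and allow approximate minimizers. For this, let $V_m(\vw)$ be the fraction of indices $i\le m$ with $\mu(\vw,\vx_i)<\eta_m$. The other is to enforce the condition through a \emph{guarded} orbit loss:
\begin{align*}
\bar\ell_{\eta}(\vw,\vx,\vy)&=\begin{cases}\lorb(\vw,\vx,\vy)&\text{if }\mu(\vw,\vx)\ge\eta,\\ 1&\text{otherwise,}\end{cases}\\
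G_m(\vw)&=\frac1m\sum_{i=1}^m\bar\ell_{\eta_m}(\vw,\vx_i,\vy_i)+\frac{\lambda_m}{2m}\|\vw\|^2 .
\end{align*}
Note that $G_m\le J_m+V_m$. Call $\vu\in\Hc$ \emph{strict} if $\mu(\vu,\vx)>0$ for almost every $\vx$. For the second correction we assume that the optimal risk does not rely on favorable tie-breaking:
\begin{equation}\label{eq:ties}
R^*=\inf\{R(\vu):\vu\text{ is strict}\}.
\end{equation}
Section~\ref{sec:ties} shows that for finite candidate sets, no sequence of weights can satisfy the conclusion of the Claim unless \eqref{eq:ties} holds.

\section{Analysis}\label{sec:analysis}

We treat both corrections together. We first bound the probit loss by twice the guarded loss, then show that the probit loss generalizes whenever the squared norm is $o(m)$, and then deduce consistency.

Let $N(\vx,\veps)=\|\veps\|$ if $d<\infty$, and let $N(\vx,\veps)$ be the maximum of $\veps\cdot\delta\vphi(\vy,\vy')$ over $\vy,\vy'\in\Yc(\vx)$ if $d=\infty$. In both cases $N$ is finite and bounds every $\veps\cdot\delta\vphi(\vy,\vy')$. Consequently
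\[
p(\vx,r)=\P_{\veps}[N(\vx,\veps)\ge r]
\]
decreases to $0$ as $r\to\infty$, for each $\vx$.

\begin{lemma}\label{lem:comparison}
For all $\vw$, all examples $(\vx,\vy)$, and all $\sigma,\eta>0$,
\begin{align}
\P_{\veps}[\vyh_{\vw/\sigma+\veps}\ne\vyh_{\vw}]&\le\I\{\mu(\vw,\vx)<\eta\}+p(\vx,\eta/\sigma),\label{eq:flip}\\
\lpro(\vw/\sigma,\vx,\vy)+\I\{\mu(\vw,\vx)<\eta\}&\le2\,\bar\ell_\eta(\vw,\vx,\vy)+p(\vx,\eta/\sigma).\label{eq:comparison}
\end{align}
\end{lemma}

\begin{proof}
Both are trivial if $\mu(\vw,\vx)<\eta$. Otherwise, if the perturbed decoder returns $\vy'\ne\vyh_{\vw}$, then
\[
N(\vx,\veps)\ge\veps\cdot\delta\vphi(\vy',\vyh_{\vw})\ge(\vw/\sigma)\cdot\delta\vphi(\vyh_{\vw},\vy')\ge\eta/\sigma .
\]
This proves \eqref{eq:flip}. The probit loss is then at most $\ell(\vy,\vyh_{\vw})+p(\vx,\eta/\sigma)$, and \eqref{eq:sandwich} gives \eqref{eq:comparison}.
\end{proof}

The next lemma takes the place of the PAC-Bayesian bound. The weights on which the sample is misleading have exponentially small Gaussian measure, and a shift of length $o(\sqrt m)$ is too short to make them likely.

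\begin{lemma}[Generalization under Gaussian noise]\label{lem:generalization}
Let $f(\vu,\vx,\vy)\in[0,1]$ be measurable, with $\vu\in\R^d$, and put
\[
D_m(\vu)=\Big|\E_\rho[f(\vu,\vx,\vy)]-\frac1m\sum_{i=1}^mf(\vu,\vx_i,\vy_i)\Big| .
\]
For almost every infinite sample, $\E_{\veps}[D_m(\vv_m+\veps)]\to0$ for all sequences $\vv_m\in\Hc$ with $\|\vv_m\|^2=o(m)$.
\end{lemma}

\begin{proof}
Fix a rational $t>0$ and let $\beta_m=\P_{\veps}[D_m(\veps)>t]$, a function of the sample. For fixed $\vu$, the inequality of \citet{Hoeffding63} says that $D_m(\vu)>t$ has probability at most $2e^{-2mt^2}$. By Fubini's theorem $\E[\beta_m]\le2e^{-2mt^2}$, so $\sum_me^{mt^2}\beta_m$ has finite mean. Almost surely, then, $\beta_m\le e^{-mt^2}$ for all large $m$. For such $m$, \eqref{eq:shift} and the Cauchy--Schwarz inequality give
\[
\E_{\veps}[D_m(\vv_m+\veps)]\le t+\E_{\veps}\big[\I\{D_m(\veps)>t\}Z_{\vv_m}\big]\le t+e^{(\|\vv_m\|^2-mt^2)/2}.
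\]
The right side tends to $t$, and the exceptional null set does not depend on $(\vv_m)$. Let $t\downarrow0$ through the rationals.
\end{proof}

\begin{theorem}[Consistency of orbit loss, corrected]\label{thm:consistency}
Let $\lambda_m/\ln^2m\to\infty$. For almost every infinite sample,
\[
\lim_{m\to\infty}\E_\rho\big[\lpro((\ln m)\vw_m,\vx,\vy)\big]=\inf_{\vw}\E_\rho\big[\ell(\vy,\vyh_{\vw})\big]
\]
and $V_m(\vw_m)\to0$, for every sequence $(\vw_m)$ in either of the following cases:
\begin{itemize}
\item[(A)] $J_m(\vw_m)\le\inf J_m+o(1)$ and $V_m(\vw_m)\to0$;
\item[(B)] $G_m(\vw_m)\le\inf G_m+o(1)$, where $\lambda_m/(m\ln m)\to0$ and \eqref{eq:ties} holds.
\end{itemize}
\end{theorem}

\begin{proof}
We apply the strong law of large numbers to countably many fixed functions, so a single null set serves for all sequences. We first show that
\begin{equation}\label{eq:half}
2G_m(\vw_m)\le R^*+o(1).
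\end{equation}

In case (A), fix $\vu$. By $G_m\le J_m+V_m$ and \eqref{eq:collapse}, we have $2G_m(\vw_m)\le R_m(\vu)+o(1)\to R(\vu)$. Letting $\vu$ run through a fixed sequence with $R(\vu)\to R^*$ gives \eqref{eq:half}.

In case (B), fix a strict $\vu$ and an integer $k\ge1$, and compare with the short vector $k\eta_m\vu$. Its margin is $k\eta_m\mu(\vu,\vx)$, so by \eqref{eq:sandwich}
\[
\inf G_m\le\Phi(k\eta_m\|\vu\|)\,R_m(\vu)+\frac1m\sum_{i=1}^m\I\{\mu(\vu,\vx_i)<1/k\}+\frac{\lambda_m\eta_m^2}{2m}\,k^2\|\vu\|^2 .
\]
Since $\eta_m^2\sim2/\ln m$ and $\lambda_m/(m\ln m)\to0$, the right side tends to $\frac12R(\vu)+\P_\rho[\mu(\vu,\vx)<1/k]$. Let $k\to\infty$, and then let $R(\vu)\to R^*$ along a fixed sequence of strict vectors. This gives \eqref{eq:half}.

Now put $\vv_m=(\ln m)\vw_m$. The regularizer is at most $G_m(\vw_m)$, which is bounded by \eqref{eq:half}, so
\[
\|\vv_m\|^2/m\le2G_m(\vw_m)\ln^2m/\lambda_m\to0 .
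\]
Lemma~\ref{lem:generalization} with $f=\ell(\vy,\vyh_{\vu})$ therefore gives $Q(\vv_m)=Q_m(\vv_m)+o(1)$.

Next let $\bar p_m=\frac1m\sum_{i\le m}p(\vx_i,\eta_m\ln m)$. Since $\eta_m\ln m\to\infty$, we have $\limsup_m\bar p_m\le\E_\rho[p(\vx,r)]$ for every integer $r$. Hence $\bar p_m\to0$ by bounded convergence.

Finally, average \eqref{eq:comparison} over the sample with $\sigma=1/\ln m$ and $\eta=\eta_m$. Together with \eqref{eq:lower} and \eqref{eq:half}, this yields
\[
R^*\le Q(\vv_m)\le Q(\vv_m)+V_m(\vw_m)\le2G_m(\vw_m)+\bar p_m+o(1)\le R^*+o(1).
\]
Both assertions follow.
\end{proof}

Like the Claim, Theorem~\ref{thm:consistency} concerns a decoder with noisy weights. A second use of Lemma~\ref{lem:generalization} removes the noise.

\begin{corollary}[Consistency of the deterministic decoder]\label{cor:deterministic}
In both cases of Theorem~\ref{thm:consistency}, almost surely also $R(\vw_m)\to R^*$.
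\end{corollary}

\begin{proof}
Keep $\vv_m$ and $\bar p_m$ as above, let $\veps'$ be an independent copy of $\veps$, and set
\[
a_m(\vx)=\P_{\veps}[\vyh_{\vv_m+\veps}\ne\vyh_{\vv_m}],\qquad b_m(\vx)=\P_{\veps,\veps'}[\vyh_{\vv_m+\veps}\ne\vyh_{\vv_m+\veps'}].
\]
A union bound gives $b_m\le2a_m$. A fixed label $\vy'\ne\vyh_{\vv_m}$ can be returned at $\vv_m+\veps'$ only if $\veps'\cdot\delta\vphi(\vy',\vyh_{\vv_m})\ge0$, which has probability $\frac12$. Conditioning on $\veps$ thus gives $a_m\le2b_m$.

Apply Lemma~\ref{lem:generalization} in dimension $2d$ to the function $\I\{\vyh_{\vu}\ne\vyh_{\vu'}\}$ and the shifts $(\vv_m,\vv_m)$. With \eqref{eq:flip} it gives
\[
\E_\rho[b_m]=\frac1m\sum_{i=1}^mb_m(\vx_i)+o(1)\le2V_m(\vw_m)+2\bar p_m+o(1)\to0 .
\]
Hence $|R(\vw_m)-Q(\vv_m)|\le\E_\rho[a_m]\le2\E_\rho[b_m]\to0$.
\end{proof}

\section{Examples}\label{sec:examples}

We illustrate the correction and the role of the assumptions. The explicit examples all use the 0-1 cost.

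\subsection{Two labels}

Return to the problem of Theorem~\ref{thm:collapse}, with $\lambda_m$ as in the Claim. The weight $w_m=\eta_my_0$ predicts correctly with margin $\eta_m$, and $J_m(w_m)=G_m(w_m)=\lambda_m\eta_m^2/(2m)\to0$. It therefore falls under both (A) and (B). Its probit risk after scaling by $\ln m$ is $\Phi(-\eta_m\ln m)\to0$, whereas that of the exact minimizer of $J_m$ stays at $\frac12$.

\subsection{Ties}\label{sec:ties}

Suppose that the candidate sets are finite. By Fubini's theorem, the random vectors used to prove \eqref{eq:lower}, namely $\vv+\veps$ for $d<\infty$ and $\vv+\veps^{(n)}$ for $d=\infty$, are almost surely strict. That proof therefore shows that $Q(\vv)\ge\inf\{R(\vu):\vu\text{ is strict}\}$ for all $\vv$. So if $Q(\vv_m)\to R^*$ for any sequence at all, then \eqref{eq:ties} holds.

The condition is not automatic. Let $x=\pm1$ with equal probabilities and $\phi(x,y)=xy$ for $y=\pm1$. Let the target always be $+1$, and resolve ties in its favor. Then $R(0)=0$, while every nonzero weight has risk $\frac12$.

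\subsection{Infinitely many labels and features}\label{sec:infinite}

Take one input, labels $0,1,2,\ldots$, and target $0$. With $\ve_0,\ve_1,\ldots$ the coordinate vectors, put $\vphi(x,0)=\vzero$ and $\vphi(x,j)=2^{-j}(\ve_j-\ve_0)$ for $j\ge1$. The scores tend to $0$, almost surely also after perturbation, so their maximum is attained. The vector $\ve_0$ has risk $0$ and margin $1/\sqrt2$. Yet for every $\vv\in\Hc$, almost surely $v_j+\epsilon_j>v_0+\epsilon_0$ for some $j$, so $Q(\vv)=1$. Thus the finiteness assumption for $d=\infty$ cannot simply be dropped, whatever the training method.

\section{Discussion and Future Work}\label{sec:discussion}

The printed consistency theorem for the orbit loss is false, and its conclusion is recovered once the margin condition is assumed for approximate minimizers or enforced by the loss. In the corrected theorem each of the original conditions on $\lambda_m$ is used once. The lower one keeps $\|(\ln m)\vw_m\|^2$ at $o(m)$. The upper one makes a vector of length $O(\eta_m)$ asymptotically free under the regularizer, and it is not needed in case (A).

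Sequences as in case (B) always exist, since only approximate minimization is required. We do not assert this for case (A). Our results are asymptotic and concern global near-minimizers. They neither explain nor contradict the experiments of \citet{KarmonKe15}, which run a stochastic update for finitely many steps. Evaluating the guard also requires the margin, which may cost more than one inference. Whether the original single-inference update is consistent under natural conditions is left open here.

\end{document}
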